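# Singular Value Separation in Sparse Reduced-Rank Regression with More Loadings than Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential methods for sparse reduced-rank regression, such as SEED, write a $p\times q$ coefficient matrix as a sum of $r$ layers with $s$-sparse, design-orthogonal left vectors. They assume that the singular values are separated. We determine how much separation is needed to estimate the coefficient matrix itself when $rs$ exceeds the sample size $n$. We assume $128n/s\le r\le s/8$, $p\ge 2n$, $q\ge 2r$ and $s\log(pq)\le c_0n$. The normalized singular values lie in $[1,2]$, the noise is Gaussian with bounded covariance, and the left vectors need not lie in the row space of the design. For every design of rank at least $2r$ with bounded $s$-sparse eigenvalues, repeated singular values make the coefficient matrix and its column space non-identifiable. If $p\ge n^2/s$, the minimax risk of the best such design is then of exact order $rs\log(p/s)/n$. If $q\ge n$ and the squared singular values are at least $d\le 1/r$ apart, the risk of the best design is $r/n+(rs/n)\min\{1,s/(n^2qd^2)\}$, up to a factor $\log^4(pq)$. Gaussian designs attain both rates, with an estimator that is not computationally efficient.

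*Running title*: Singular value separation

*Key words*: Reduced-rank regression; Sparsity; Identifiability; Eigengap; Minimax lower bound; Gelfand width

## 1 Introduction

Many large regression problems have responses that depend on the predictors through a few latent factors, each involving a small set of predictors. Different factors may use different sets, so the total number of active predictors can exceed the sample size even though each factor is sparse. Whether the coefficient matrix can still be recovered is a basic question about such models.

The classical theory treats row-sparse matrices. Bunea et al. (2012) and Ma et al. (2014) obtain optimal or nearly optimal rates without any gap between singular values. For estimation, however, the design must be well conditioned on the whole row support, which requires $rs\lesssim n$ when $r$ factors use $s$ predictors each.

Sequential methods avoid this requirement. The SEED procedure of Bahadori et al. (2016) restricts the design only on $2s$-sparse vectors, and bounds the normalized squared error by $O(r\log(pq)/n)$. Its journal version (Zheng et al., 2019) has the squared rate $s\log(pq)/n$ per layer, which Zheng et al. (2020) improve to $s/n$ when $q\ge n$. Both Zheng et al. (2020) and Chen et al. (2020) stress that the design only has to accommodate one layer at a time.

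All these guarantees assume separated singular values. The assumption is introduced to make the individual layers identifiable, so one might expect it to be irrelevant for their sum. Bahadori et al. (2016) remark that the gap may tend to zero. They leave repeated singular values as an open problem, and suggest estimating eigenspaces in that case. The closest positive result that we know is due to Sharan et al. (2019). They prove uniqueness of a sparse factorization from compressed data with $n\gtrsim(r+s)\log p$ and no gap, when the sparse factor is drawn at random.

We show that a uniform guarantee of this kind is impossible, and we find the separation that is needed. Our results hold under Conditions 1–3 below. In particular $128n/s\le r\le s/8$, and we drop the requirement of Bahadori et al. (2016) that the left vectors be orthogonal to the kernel of the design (see Section 2.1). There are three contributions.

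First, for *every* design, two coefficient matrices with repeated singular values give the same data distribution while having different column spaces. Their normalized squared distance is at least of order $rs\log(p/n)/n$.

Second, we prove a lower bound for every design and every gap $d\le1/r$. Up to logarithms, a gap below $\sqrt s/(n\sqrt q)$ gives no improvement over ties, and a gap of order $s/(n\sqrt q)$ is necessary for the rate $r/n$.

Third, Gaussian designs attain these bounds. They do so up to a constant for ties when $p\ge n^2/s$, and up to a factor $\log^4(pq)$ for all gaps when $q\ge n$. The main tool is a deviation inequality for sets of matrices that loses no logarithmic factor.

Section 2 describes the model, the construction and the estimator. Section 3 states the results, and Section 4 discusses what remains open. Proofs are in the Appendix.

## 2 Rotating sparse layers

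### 2.1 Data model and problem formulation

We observe $Y=XC+E$, where $X\in\mathbb R^{n\times p}$ is fixed and the rows of $E\in\mathbb R^{n\times q}$ are independent $N(0,\Sigma)$. Write $\|\cdot\|$ for the Euclidean and operator norms, and put
$$A=X/\sqrt n,\quad P=A^TA,\quad B=C/\sqrt q,\quad \tau=(nq)^{-1/2},\quad \ell=\log(pq).$$
Then $\widetilde Y:=\tau Y=AB+\tau E$. The symbols $c,K,\lesssim,\asymp$ involve only absolute constants.

Call $U\in\mathbb R^{p\times r}$ *admissible* if its columns are $s$-sparse and $U^TPU=I_r$. For $0\le d\le1/r$, let $\Theta(X,d)$ be the set of matrices
$$C=\sqrt q\,UDV^T,\qquad U\text{ admissible},\quad V^TV=I_r,\quad D=\mathrm{diag}(\sigma_1,\dots,\sigma_r),$$
with $\sigma_i\in[1,2]$ and $\sigma_i^2-\sigma_{i+1}^2\ge d$. This is the $P$-orthogonal decomposition of Bahadori et al. (2016), with their scaling of the singular values and with $d$ in the role of their $d_\sigma$. The minimax risk is
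$$R(X,d)=\inf_{\widehat C}\ \sup_{C\in\Theta(X,d),\ \Sigma\preceq I}\ \frac1q\,\mathbb E\|\widehat C-C\|_F^2 .$$

Bahadori et al. (2016) also require the columns of $U$ to be orthogonal to $\ker P$. This makes $C$ a function of $XC$ by definition. However, if $X$ is generic and $p\ge n+s$, no nonzero $s$-sparse vector satisfies it, so we do not impose it. In their simulations the requirement is enforced by adding rows to the design. Remark 1 in the Appendix shows that our minimax lower bound survives when arbitrarily small rows are added for this purpose.

### 2.2 Description of the construction

Rotating tied layers leaves $XC$ unchanged, but normally destroys sparsity. The next proposition describes rotations under which the rotated factors have new sparse representations.

**Proposition 1.** *Let $J$ index $2r$ linearly independent columns of $X$. Let $G\in\mathbb R^{p\times r}$ satisfy $\|AG\|\le1/2$, and let $\mathcal V$ be a subspace of $\ker(AG)$. There is a matrix $T$, supported on the rows $J$, with the following property. For every orthogonal $O$ that fixes $\mathcal V^\perp$ pointwise, the matrix $U_O=G+TO$ satisfies*
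$$U_O^TPU_O=I_r,\qquad AU_O=AU_IO .$$

The rotation changes only the rows in $J$, so $U_O$ is sparse whenever $G$ is. To make the proposition useful, we split a long null vector of $X$ into about $n/s$ sparse pieces and use these as columns of $G$. The layers can then be rotated along the direction in which the pieces sum to the null vector.

### 2.3 Description of the estimator

Let $\widetilde Z\in\mathbb R^{n\times r}$ contain the top $r$ left singular vectors of $\widetilde Y$, and put $\delta=4(n^{-1/2}+q^{-1/2})$. Choose an admissible $\widehat U$ such that $\widehat Z=A\widehat U$ satisfies
$$\|(I-\widehat Z\widehat Z^T)\widetilde Z\|\le\delta, \tag{1}$$
and set
$$\widehat B=\widehat U\widehat Z^T\widetilde Z\widetilde Z^T\widetilde Y. \tag{2}$$
If there is no such choice, set $\widehat B=0$. The estimator $\widehat C$ is $\sqrt q$ times the projection of $\widehat B$ onto the Frobenius ball of radius $4\sqrt r$. To exploit a gap we add one more constraint, (7) below. It says that each empirical singular vector loads mainly on layers with nearby singular values.

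The analysis rests on the following inequality. Throughout, $\Gamma$ denotes a $p\times r$ matrix with independent $N(0,1)$ entries.

**Proposition 2.** *Let $r\le n$, and let $\mathcal T\subset\mathbb R^{p\times r}$ be a compact convex set containing $0$. Put $\omega^2=\mathbb E\sup_{W\in\mathcal T}\|\Gamma^TW\|_F^2$. If $X$ has independent $N(0,1)$ entries, then with probability at least $1-e^{-n/32}$,*
$$\|W\|_F\le2\|AW\|_F+100\,\omega/\sqrt n\qquad\text{for all }W\in\mathcal T .$$

For $r=1$ this is a form of the low-$M^*$ estimate of Pajor and Tomczak-Jaegermann (1986). Our proof starts by decoupling, as in Krahmer et al. (2014). It then replaces their chaining argument by a Gaussian comparison based on an inequality of Araki and Yamagami (1981).

## 3 Minimax properties

### 3.1 Technical conditions

**Condition 1** (Design). $\mathrm{rank}(X)\ge2r$, and $\|Az\|^2\le\kappa\|z\|^2$ for every $s$-sparse $z$.

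**Condition 2** (Dimensions). $r\le s/8$, $p\ge2n$, $q\ge2r$ and $s\ell\le c_0n$, for a sufficiently small absolute constant $c_0$.

**Condition 3** (More loadings than observations). $rs\ge128n$.

Condition 1 essentially fixes the scale of the design. When $r\le s$, it is implied by the restricted isometry condition of Bahadori et al. (2016), with $\kappa=\phi_s^{-1}$. Conditions 2 and 3 are compatible with their rank restriction. An example is $s=n^{0.9}$, $r=n^{0.2}$ and $p=q=n^2$.

### 3.2 Main results

**Theorem 1** (Non-identifiability). *Under Conditions 1–3, there are $C,C'\in\Theta(X,0)$, both with $D=I_r$, such that $XC=XC'$ and*
$$\frac1q\|C-C'\|_F^2\ge\frac c\kappa\,\frac{rs\log(p/n)}n .$$
*Their difference has rank one, and their column spaces are different.*

Thus the matrix cannot be recovered even from noiseless data, and neither can the span of its left vectors. This does not conflict with Sharan et al. (2019), since our pair is chosen for the given design.

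The next two theorems involve the critical gap
$$d_*=\frac{\sqrt s}{n\sqrt q}.$$
For $d=0$, read $\min\{1,d_*^2/d^2\}$ as $1$.

**Theorem 2** (Lower bound for every design). *Under Conditions 1–3, for $0\le d\le1/r$,*
$$R(X,d)\ge\frac c\kappa\left[\frac rn+\frac{rs\log(p/n)}n\min\Big\{1,\frac{d_*^2}{d^2}\Big\}\right].$$

**Theorem 3** (Upper bounds for Gaussian designs). *Assume Condition 2, fix $0\le d\le1/r$, and let $X$ have independent $N(0,1)$ entries. With probability at least $1-Ke^{-cn}$, Condition 1 holds with $\kappa=4$, and:*

*(a) $R(X,d)\lesssim \dfrac rq+\dfrac{rs\log(ep/s)}n$.*

*(b) If $q\ge n$ and $d>0$, then $R(X,d)\lesssim\dfrac rn+\dfrac{rs}n\,\dfrac{d_*^2}{d^2}\,\ell^4$.*

*(c) If $rs\ell\le c_0n$, then $R(X,d)\lesssim\dfrac rn+\dfrac rq$.*

Part (c) shows that Condition 3 is needed, up to a factor of order $\ell$: below it, a gap is unnecessary. Now let $R^*(d)$ be the infimum of $R(X,d)$ over all designs satisfying Condition 1 with $\kappa=4$.

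**Corollary 1** (Risk of the best design). *Assume Conditions 2 and 3, and let $0\le d\le1/r$.*

*(a) If $p\ge n^2/s$ and $d\le d_*$, then $R^*(d)\asymp rs\log(p/s)/n$.*

*(b) If $q\ge n$, then $\psi(d)\lesssim R^*(d)\lesssim\ell^4\psi(d)$, where*
$$\psi(d)=\frac rn+\frac{rs}n\min\Big\{1,\frac{d_*^2}{d^2}\Big\}.$$

The corollary follows from Theorems 2 and 3, because $r/q\le1\le rs/n$, and because $\log(p/s)\le2\log(p/n)$ when $p\ge n^2/s$.

For $q\ge n$ there are three regimes, up to logarithms:

| Gap | Risk of the best design |
|---|---|
| $d\le d_*$ | $rs/n$ |
| $d_*\le d\le\sqrt s\,d_*$ | $rs^2/(n^3qd^2)$ |
| $d\ge\sqrt s\,d_*$ | $r/n$ |

Bahadori et al. (2016) suggest that the rank, rather than the sparsity, governs the error. Under Conditions 2 and 3 with $q\ge n$, this holds for the best design precisely in the third regime, up to logarithms. In the first regime, no design and no estimator is consistent in their loss.

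The results also show what can be gained over the existing guarantees. For a Gaussian design with $q\ge n$ and $d\ge s\ell^2/(n\sqrt q)$, the risk is $O(r/n)$, with neither a factor $s$ nor a logarithm. On the other hand, the journal rate of SEED, summed over layers, is $rs\log(pq)/n$. In the setting of Corollary 1(a), this is the exact minimax rate *without* separation, provided $\log(pq)\asymp\log(p/s)$.

## 4 Discussion

Once the number of loadings exceeds the sample size, separation of the singular values is needed for the coefficient matrix, and not only for its layers. A well chosen design does not remove this need.

Several questions remain. The bounds in Corollary 1(b) differ by a polylogarithmic factor and require $q\ge n$. The window $n/\ell\ll rs\ll n$ is covered by neither Theorem 2 nor Theorem 3(c). Finally, our estimator searches over all admissible matrices and uses the values of $r$, $s$ and $d$. We do not know whether a polynomial-time method can attain the rates in the first two regimes.

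## Appendix: Proofs

We use Gaussian concentration, the Sudakov–Fernique inequality, symmetrization, Bernstein's inequality and standard net arguments (Vershynin, 2018). We also use four specific facts.

**(F1)** (Garnaev and Gluskin, 1984; Foucart et al., 2010, Theorem 1.1.) Every $n\times N$ matrix with $N>n$ has a null vector with $\|z\|_1\le1$ and $\|z\|^2\ge c\min\{1,\log(eN/n)/n\}$.

**(F2)** (Araki and Yamagami, 1981.) With $|L|=(L^TL)^{1/2}$, one has $\||L|-|L'|\|_F\le\sqrt2\|L-L'\|_F$.

**(F3)** (Chevet's inequality.) If $G_0$ is a standard Gaussian matrix, then $\mathbb E\|L_1G_0L_2\|\lesssim\|L_1\|_F\|L_2\|+\|L_1\|\|L_2\|_F$.

**(F4)** Let $N\ge32$, and let $\sqrt qB_\xi\in\Theta(X,d)$ for $\xi\in\{\pm1\}^N$. Suppose that $\|B_\xi-B_{\xi'}\|_F^2\ge\rho\,\mathrm{Ham}(\xi,\xi')$, where Ham is the Hamming distance. Suppose also that $nq\|A(B_\xi-B_0)\|_F^2\le N/40$ for some fixed $B_0$. Then $R(X,d)\ge c\rho N$.

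For (F4), take $\Sigma=I$. The Varshamov–Gilbert lemma gives $2^{N/8}$ sign vectors at mutual distance at least $N/8$. Each has Kullback–Leibler divergence at most $N/80$ from $B_0$. By Fano's inequality, every test among them errs with probability at least $1/2$ (Tsybakov, 2009, Chapter 2).

### A.1 Proof of Proposition 1

The columns of $A$ indexed by $J$ span a space of dimension $2r$, and $AG$ has rank at most $r$. Hence there is an $F\in\mathbb R^{p\times r}$, supported on the rows $J$, such that the columns of $AF$ are orthonormal and orthogonal to those of $AG$. Put $T=F(I-G^TPG)^{1/2}$. Then $AG+AT$ has orthonormal columns.

The range of $O-I$ lies in $\mathcal V$, so $AGO=AG$. Therefore $AU_O=(AG+AT)O$. ∎

### A.2 Splitting a null vector

Assume Conditions 1–3, and fix $J$ as in Proposition 1. Let $M$ be the power of two in $[32n/s,64n/s)$, and let $k=\lfloor r/(2M)\rfloor$. Then $M\ge32$, $k\ge1$ and $k\ge rs/(256n)$.

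**Lemma 1.** *There are $z\in\ker A$ with $\|z\|^2\ge c\log(p/n)/\kappa$, and matrices $G_1,\dots,G_k\in\mathbb R^{p\times M}$, such that:*

1. *each $G_j$ vanishes on the rows $J$ and has $(3s/4)$-sparse columns;*
2. *$G_j\mathbf 1=\sqrt M z$, and no row of $G_j$ contains entries of both signs;*
3. *$\|A[G_1,\dots,G_k]\|\le1/2$.*

*Proof.* Maximize $\|y\|$ over the polytope $\{y:Ay=0,\ y_J=0,\ \|y\|_1\le1\}$. We have $p-2r\ge7p/8$ and $\log p\le n$, so (F1) shows that the maximum satisfies $\|y\|^2\ge c\log(p/n)/n$.

The maximum is attained at a vertex $y$, which has at most $n+1$ nonzero entries. Indeed, otherwise some $h\ne0$ supported on $\mathrm{supp}(y)$ has $Ah=0$ and $\langle\mathrm{sign}(y),h\rangle=0$. Small perturbations of $y$ by $\pm h$ would then stay in the polytope.

*Random splitting.* Put $t=s/32$, and build a random $p\times M$ matrix row by row.

- If $y_i=0$, row $i$ is zero.
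- If $|y_i|>1/t$, every entry of row $i$ equals $y_i$. There are fewer than $t$ such rows.
- Otherwise, let $m_i\in\{1,2,4,\dots\}$ be the smallest value with $m_i\ge Mt|y_i|$. Then $m_i\le M$. Cut the columns into $m_i$ equal intervals. In each interval, independently, put the value $My_i/m_i$ in a uniformly chosen column. Call these entries *tokens*.

Every token has magnitude at most $1/t$. The matrix has row sums $My$ and expectation $y\mathbf 1^T$. Let $G^\circ$ consist of $k$ independent copies placed side by side. It has at most $r$ columns, and $A\,\mathbb EG^\circ=0$.

*Sparsity.* Since $m_i\le1+2Mt|y_i|$, the number of tokens in a column is a sum of independent Bernoulli variables with mean
$$\sum_im_i/M\le(n+1)/M+2t\le s/8 .$$
The largest number $n^*$ of tokens in a column therefore satisfies $\mathbb Ee^{n^*}\le re^{(e-1)s/8}$. As $s\ge8r$, this gives $\mathbb P(n^*>s/2)\le1/4$ and $\mathbb En^*\le s$.

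*Operator norm.* The matrix $AG^\circ=A(G^\circ-\mathbb EG^\circ)$ is a sum of independent centered terms, one for each token. By symmetrization, $\mathbb E\|AG^\circ\|\lesssim\mathbb E\|\Xi\|$. Here $\Xi$ is $A$ times the matrix of tokens, with each token multiplied by an independent $N(0,1)$ variable.

Given the positions, the columns of $\Xi$ are independent Gaussian vectors. The tokens in one column occupy distinct rows, which can be divided into at most $1+n^*/s$ sets of size at most $s$. By Condition 1, each column's covariance has trace at most $a^2=\kappa n^*/t^2$ and norm at most $b^2=\kappa(1+n^*/s)/t^2$.

The covariance of $\Xi x$ obeys the same bounds for every unit vector $x$. Gaussian concentration and a net of size $5^r$ then bound the conditional mean of $\|\Xi\|$ by $K(a+b\sqrt r)$. Hence $\mathbb E\|AG^\circ\|\lesssim\sqrt{\kappa/s}$.

By Markov's inequality, some realization has both $n^*\le s/2$ and $\|AG^\circ\|\le K\sqrt{\kappa/s}$. Multiply it by $c\sqrt{s/\kappa}$ to obtain $[G_1,\dots,G_k]$. Then $z=c\sqrt{sM/\kappa}\,y$, and the bound on $\|z\|$ follows from $sM\ge32n$. ∎

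### A.3 Proofs of Theorems 1 and 2

Divide the first $2Mk$ indices of $\{1,\dots,r\}$ into $k$ consecutive blocks of length $2M$. Let $G\in\mathbb R^{p\times r}$ equal $G_j$ on the first half of block $j$, and zero elsewhere. Let $a_j\in\mathbb R^r$ equal $M^{-1/2}$ on that first half, and zero elsewhere. Then $Ga_j=z$.

Let $\mathcal V$ be spanned by the $a_j$ and by the coordinate vectors of the second halves of the blocks. Then $AG$ vanishes on $\mathcal V$, so Proposition 1 applies. Each $U_O$ is admissible, because $3s/4+2r\le s$.

Let $V_0$ consist of the first $r$ columns of $I_q$, and set $B_O=U_OD(V_0O)^T$. Then
$$AB_O=AU_I\,ODO^TV_0^T,\qquad (B_O)_{J^c}=(GDO^TV_0^T)_{J^c}, \tag{3}$$
where the subscript selects rows.

**Proof of Theorem 1.** Take $D=I$ and $O=I-2\sum_ja_ja_j^T$. By (3), $AB_O=AB_I$. Moreover,
$$B_I-B_O=G(I-O)V_0^T=2z\Big(\sum_ja_j\Big)^TV_0^T .$$
This matrix has rank one and squared norm $4k\|z\|^2$, which gives the stated bound.

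The map $A$ is injective on the column space of $B_I$. If $B_O$ had the same column space, then $AB_O=AB_I$ would force $B_O=B_I$. ∎

**Proof of Theorem 2.** Take $\sigma_i=2-id$. These values lie in $[1,2]$, and their squares are at least $d$ apart. We prove the two terms separately.

*The gap term.* For $\xi\in\{\pm1\}^{k\times M}$, let $b_j\in\mathbb R^r$ equal $\xi_{j\cdot}/\sqrt M$ on the second half of block $j$, and zero elsewhere. Put
$$\vartheta^2=\min\{1,(800\,nqMd^2)^{-1}\}.$$
Let $O_\xi$ rotate $a_j$ towards $b_j$ by the angle $\vartheta$, for every $j$:
$$O_\xi=I+\sum_j\big[(\cos\vartheta-1)(a_ja_j^T+b_jb_j^T)+\sin\vartheta\,(b_ja_j^T-a_jb_j^T)\big].$$

On each block, $D$ is within $Md$ of a multiple of the identity in operator norm, and $O_\xi-I$ has Frobenius norm at most $\sqrt2\,\vartheta$. So (3) gives
$$nq\|A(B_{O_\xi}-B_I)\|_F^2\le8nq\,kM^2d^2\vartheta^2\le kM/100 .$$

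We have $GDb_j=0$. Also $\|GDa_j\|\ge\|z\|$, by part 2 of Lemma 1 and $D\succeq I$. Since $G$ vanishes on the rows $J$, the second identity in (3) gives
$$\|B_{O_\xi}-B_{O_{\xi'}}\|_F^2\ge\sin^2\vartheta\sum_j\|GDa_j\|^2\|b_j-b_j'\|^2\ge\frac{4\|z\|^2\sin^2\vartheta}M\,\mathrm{Ham}(\xi,\xi').$$
By (F4) with $N=kM$, we get $R(X,d)\gtrsim k\|z\|^2\vartheta^2$. This is the second term of the theorem, because $M<64n/s$.

*The term $r/n$.* Let $F$ be as in Section A.1, and let $N=r(q-r)\ge rq/2$. For $\xi\in\{\pm1\}^{(q-r)\times r}$, put
$$V_\xi=\begin{pmatrix}(I-\eta^2\xi^T\xi)^{1/2}\\ \eta\xi\end{pmatrix},\qquad B_\xi=FDV_\xi^T,\qquad \eta^2=\frac1{800nq}.$$
This is well defined, since $\eta^2N\le1$. We have $\|V_\xi-V_0\|_F^2\le2\eta^2N$, and hence $nq\|A(B_\xi-FDV_0^T)\|_F^2\le N/100$.

All columns of $B_\xi$ are supported on $J$, so Condition 1 gives
$$\|B_\xi-B_{\xi'}\|_F^2\ge\kappa^{-1}\|A(B_\xi-B_{\xi'})\|_F^2\ge4\kappa^{-1}\eta^2\,\mathrm{Ham}(\xi,\xi').$$
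By (F4), $R(X,d)\gtrsim r/(\kappa n)$. ∎

**Remark 1** (The kernel constraint). All left vectors in the proof of Theorem 2 lie in one subspace of dimension at most $3r$. Append to $X$ an orthonormal basis of this subspace, multiplied by $\varepsilon$. The subspace is then orthogonal to the kernel of the new design. The sample size grows by a factor of at most two, which is absorbed by rescaling the left vectors.

Their orthonormality is disturbed by $O(\varepsilon^2)$. To restore it, replace $TO$ by $TO(I+L)$ for a small $L$. The derivative of the Gram matrix at $L=0$, $\varepsilon=0$ is $L\mapsto L^TS_0+S_0L$, where $S_0=O^TT^TPTO\succ0$. This map is onto the symmetric matrices, so the implicit function theorem supplies such an $L$, tending to $0$ with $\varepsilon$. The same argument applies to $F$.

Both families of hypotheses are finite, and the bound $N/100$ leaves room in (F4). By continuity, for all small $\varepsilon>0$, the bound of Theorem 2 holds for the augmented design under the kernel constraint, with a smaller $c$.

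### A.4 Proof of Proposition 2

We may assume $\omega>0$. Put $\rho=100\,\omega/\sqrt n$ and $\mathcal T_\rho=\{W\in\mathcal T:\|W\|_F\le\rho\}$. Define
$$\mathcal D=\mathbb E\sup_{W\in\mathcal T_\rho}\big|\|AW\|_F^2-\|W\|_F^2\big| .$$

*Decoupling.* Let $A'$ be an independent copy of $A$, and put $A_1=(A+A')/\sqrt2$ and $A_2=(A-A')/\sqrt2$. These are again independent copies of $A$, and
$$\|AW\|_F^2-\|A'W\|_F^2=2\langle A_2,A_1WW^T\rangle .$$
Jensen's inequality, symmetry and $0\in\mathcal T_\rho$ give
$$\mathcal D\le4\,\mathbb E\sup_{\mathcal T_\rho}\langle A_2,A_1WW^T\rangle .$$

*Comparison.* Condition on $A_1$. Put $\overline W=\binom W{A_1W}$ and $f(W)=\overline W\,|\overline W|$. Then $|f(W)^T|=\overline W\,\overline W^T$. This matrix contains $A_1WW^T$ and its transpose as off-diagonal blocks. By (F2),
$$\|A_1(WW^T-W'W'^T)\|_F\le\|f(W)-f(W')\|_F .$$
Let $\Gamma_1\in\mathbb R^{p\times r}$ and $\Gamma_2\in\mathbb R^{n\times r}$ be independent standard Gaussian matrices. The Sudakov–Fernique inequality gives
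$$\mathcal D\le\frac4{\sqrt n}\mathbb E\sup_{\mathcal T_\rho}\big\langle\Gamma_1+A_1^T\Gamma_2,\ W|\overline W|\big\rangle\le\frac4{\sqrt n}\mathbb E\sup_{\mathcal T_\rho}\big\|(\Gamma_1+A_1^T\Gamma_2)^TW\big\|_F\,\|\overline W\|_F .$$

Given $\Gamma_2$, the matrix $A_1^T\Gamma_2$ has the law of $\Gamma(\Gamma_2^T\Gamma_2/n)^{1/2}$, and $\mathbb E\|\Gamma_2\|^2\le5n$. So the supremum of the first factor has $L^2$ norm at most $(1+\sqrt5)\omega\le4\omega$. Also $\mathbb E\sup\|\overline W\|_F^2\le2\rho^2+\mathcal D$. By Cauchy–Schwarz,
$$\mathcal D\le0.16\,\rho\sqrt{2\rho^2+\mathcal D},$$
which implies $\mathcal D\le\rho^2/4$.

*Concentration.* If no $W\in\mathcal T$ has $\|W\|_F=\rho$, the claim is trivial. Otherwise let $\zeta$ be the minimum of $\|AW\|_F$ over such $W$. Then $\mathbb E\zeta\ge\rho-\mathcal D/\rho\ge3\rho/4$, and $\zeta$ is a $(\rho/\sqrt n)$-Lipschitz function of $X$.

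Thus $\zeta\ge\rho/2$ with probability at least $1-e^{-n/32}$. On this event, rescaling shows that every $W\in\mathcal T$ with $\|W\|_F\ge\rho$ satisfies $\|W\|_F\le2\|AW\|_F$. ∎

### A.5 Proof of Theorem 3

There is an absolute constant $c_1$ such that, with probability at least $1-2e^{-cn}$,
$$\tfrac12\|x\|\le\|Ax\|\le2\|x\|\quad\text{for all }8ms\text{-sparse }x,\qquad m=\lfloor c_1n/(8s\ell)\rfloor . \tag{4}$$
This is the usual restricted isometry property. Take $c_0\le c_1/8$, so that $m\ge1$. On this event Condition 1 holds with $\kappa=4$, and admissible matrices have columns of norm at most 2.

We apply Proposition 2 to two deterministic sets of the form
$$\mathcal T(\Phi)=\{W:\|\Gamma^TW\|_F\le\Phi(\Gamma)\text{ for every }\Gamma\in\mathbb R^{p\times r}\},$$
for which $\omega^2\le\mathbb E\Phi(\Gamma)^2$. Fix a design $X$ for which (4) and both resulting inequalities hold.

Since $\|B\|_F\le4\sqrt r$, the final projection does not increase the error, and the loss is always $O(r)$. We may therefore discard noise events of probability $O(1/n)$.

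**Step 1: Reduction.** Write $B=UDV^T$, $Z=AU$ and $Q=Z^T\widetilde Z$. With probability at least $1-e^{-n/2}$, we have $\tau\|E\|\le\delta/2$. Then
$$\|\widetilde Z\widetilde Z^T\widetilde Y-AB\|\le\delta .$$
Since $\sigma_r\ge1$, it follows that
$$\|(I-ZZ^T)\widetilde Z\|=\|(I-\widetilde Z\widetilde Z^T)Z\|\le\delta .$$
So the true $U$ satisfies (1).

Let $\widehat U$ be any admissible solution of (1). Put $\widehat Q=\widehat Z^T\widetilde Z$ and $W=\widehat U\widehat Q-UQ$. From (2),
$$\widehat B-B=W\widetilde Z^T\widetilde Y+UZ^T(\widetilde Z\widetilde Z^T\widetilde Y-AB).$$
Using $\|U\|_F\le2\sqrt r$, and (1) for both $U$ and $\widehat U$, we obtain
$$\|\widehat B-B\|_F\lesssim\|W\|_F+\delta\sqrt r,\qquad\|AW\|\le2\delta . \tag{5}$$

**Step 2: Parts (a) and (c).** If $r\le m$, the columns of $W$ are $2ms$-sparse. Then (4) gives $\|W\|_F\le4\delta\sqrt r$, which proves (c).

For (a), let $\Phi_1(\Gamma)$ be the largest operator norm of a submatrix formed by $s$ rows of $\Gamma$. A union bound and $r\le s$ give $\mathbb E\Phi_1^2\lesssim s\log(ep/s)$. Since $\|Q\|,\|\widehat Q\|\le1$,
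$$\|\Gamma^TW\|_F\le\|\Gamma^T\widehat U\|_F+\|\Gamma^TU\|_F\le4\sqrt r\,\Phi_1(\Gamma).$$
Proposition 2 for $\mathcal T(4\sqrt r\,\Phi_1)$ yields
$$\|W\|_F^2\lesssim r\delta^2+rs\log(ep/s)/n .$$
With (5), this proves (a).

**Step 3: The extra constraint for part (b).** Now $q\ge n$, so $\delta\asymp n^{-1/2}$. By Step 2 we may assume $m<r$. For a large absolute constant $K_0$, put
$$w=md\le1,\qquad\theta^2=\frac{K_0\ell\,\tau^2}{md^2}\asymp\ell^2\,\frac{d_*^2}{d^2}. \tag{6}$$
If $\theta>1/4$, then (a) implies (b). So assume $\theta\le1/4$. Then $w\ge4\tau$.

The top $r$ eigenvalues of $\widetilde Y\widetilde Y^T$ lie in $[0,9]$. Let $\lambda$ range over the grid $2w\mathbb Z\cap[0,9+w]$, which has at most $6/w\le pq$ points. For a matrix whose columns correspond to those of $\widetilde Z$, the subscript $\lambda$ selects the columns with eigenvalue in $[\lambda-w,\lambda+w)$.

Given real numbers $\mu_1,\dots,\mu_r$ at mutual distance at least $d$, put
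$$h_{i\lambda}=\max\{|\mu_i-\lambda|,2w\},\qquad H_\lambda=\mathrm{diag}(h_{1\lambda},\dots,h_{r\lambda}).$$
Call $i$ *near* $\lambda$ if $|\mu_i-\lambda|<2w$, and *far* otherwise. Let $\Pi_\lambda$ be the coordinate projection onto the far indices. At most $4m$ indices are near a given $\lambda$, and each index is near at most two grid points. Summing harmonic series gives
$$\sum_ih_{i\lambda}^{-1}\lesssim\ell/d,\qquad\sum_\lambda h_{i\lambda}^{-1}\lesssim\ell/w .$$

We require that $\widehat U$ satisfy (1) and, for some such numbers $\widehat\mu_i$,
$$\|\widehat H_\lambda^{1/2}\widehat\Pi_\lambda\widehat Q_\lambda\|\le9\theta\sqrt w\quad\text{for all }\lambda . \tag{7}$$

**Step 4: The truth satisfies (7).** This is a weighted form of the Sylvester equation argument of Davis and Kahan (1970). Take $\mu_i=\sigma_i^2+\tau^2\mathrm{tr}\Sigma$. Write $\widetilde Y\widetilde Y^T\widetilde Z=\widetilde Z\widetilde\Lambda$ and multiply by $Z^T$. This gives
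$$Q\widetilde\Lambda=\mathrm{diag}(\mu)Q+NQ+\mathcal E, \tag{8}$$
where
$$N=\tau(Z^TEVD+DV^TE^TZ),$$
$$\mathcal E=\tau DV^TE^T(I-ZZ^T)\widetilde Z+\tau^2Z^T\big(EE^T-\mathrm{tr}(\Sigma)I\big)\widetilde Z .$$

With probability at least $1-Ke^{-cn}$, we have $\|EV\|\lesssim\sqrt n$ and $\|EE^T-\mathrm{tr}(\Sigma)I\|\lesssim\sqrt{nq}$. The second bound follows from Bernstein's inequality and a net, using $q\ge n$. Hence $\|\mathcal E\|\lesssim\tau$, and so $\|\mathcal E\|\le\theta w$ when $K_0$ is large.

The matrix $Z^TEV$ has independent $N(0,V^T\Sigma V)$ rows. Apply (F3), Gaussian concentration and a union bound over the grid. With probability at least $1-(pq)^{-1}$, for all $\lambda$,
$$\|H_\lambda^{-1/2}NH_\lambda^{-1/2}\|\le K\tau\Big(\sqrt{\frac\ell{dw}}+\frac{\sqrt\ell}w\Big)\le\theta .$$

Put $S=H_\lambda^{1/2}\Pi_\lambda Q_\lambda$, so that $\|H_\lambda^{1/2}Q_\lambda\|\le\|S\|+\sqrt{2w}$. Restrict (8) to the columns of window $\lambda$, subtract $\lambda Q_\lambda$ from both sides, and multiply on the left by $H_\lambda^{-1/2}\Pi_\lambda$. The term containing $\mathrm{diag}(\mu)-\lambda I$ has norm $\|S\|$. Therefore
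$$\|S\|\le\tfrac12\|S\|+\theta\big(\|S\|+\sqrt{2w}\big)+\frac{\theta w}{\sqrt{2w}} .$$
Since $\theta\le1/4$, this gives $\|S\|\le9\theta\sqrt w$.

**Step 5: Near and far parts.** Decompose $W_\lambda=\Delta_\lambda+\Psi_\lambda$, where
$$\Psi_\lambda=\widehat U\widehat\Pi_\lambda\widehat Q_\lambda-U\Pi_\lambda Q_\lambda .$$

For the far part, (7) gives
$$\|\Gamma^TU\Pi_\lambda Q_\lambda\|_F\le\|\Gamma^TUH_\lambda^{-1/2}\|_F\cdot9\theta\sqrt w\le18\,\theta\,\Phi_1(\Gamma)\Big(w\sum_ih_{i\lambda}^{-1}\Big)^{1/2},$$
and likewise for $\widehat U$. Summing over $\lambda$,
$$\sum_\lambda\|\Gamma^T\Psi_\lambda\|_F^2\lesssim r\ell\,\theta^2\,\Phi_1(\Gamma)^2 . \tag{9}$$
Also $\|A\Psi_\lambda\|\le13\theta$, because $h_{i\lambda}\ge2w$.

The near part has the form $\Delta_\lambda=\overline UL$. Here $\overline U$ consists of $j_\lambda\le\min\{8m,2r\}$ columns of $\widehat U$ and $U$, and $\|L\|\le2$. Moreover $\sum_\lambda j_\lambda\le4r$. By (4) and (5),
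$$\|\Delta_\lambda\|\le2\|A\Delta_\lambda\|\le\epsilon:=4\delta+26\theta .$$

Define $\Phi_2(\Gamma)$ as the supremum of $\|\Gamma^T\overline UL\|_F/\sqrt j$ over $1\le j\le2r$ and all pairs $(\overline U,L)$ such that:

- $\overline U$ has $j$ columns, each $s$-sparse with norm at most 2;
- $\|L\|\le2$ and $\|\overline UL\|\le\epsilon$.

Then
$$\sum_\lambda\|\Gamma^T\Delta_\lambda\|_F^2\le4r\,\Phi_2(\Gamma)^2 . \tag{10}$$

**Step 6: The bound $\mathbb E\Phi_2^2\lesssim\epsilon^2s\ell$.** Replacing $L$ by $(LL^T)^{1/2}$, we may take $L$ to be $j\times j$. There are at most $p^{js}$ support patterns for $\overline U$. For each pattern, choose a maximal $\epsilon$-separated subset of the allowed pairs, in the norm $\max\{\max_i\|\overline u_i\|,\|L\|\}$.

Each subset has at most $(1+4/\epsilon)^{js+j^2}$ elements. Since $j\le s$ and $\epsilon\ge n^{-1/2}$, the total number of net points has logarithm $O(js\ell)$.

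Moving a pair to the nearest net point changes $\|\Gamma^T\overline UL\|_F$ by at most $4\epsilon\sqrt j\,\Phi_1(\Gamma)$. At a net point, $\|\Gamma^T\overline UL\|_F$ has mean at most $\epsilon\sqrt{rj}$ and is $\epsilon$-Lipschitz in $\Gamma$. Gaussian concentration and a union bound over the nets and over $j$ give the claim.

**Step 7: Conclusion.** By (9) and (10), $W\in\mathcal T(\Phi)$ for
$$\Phi=2\sqrt r\,\Phi_2+K\theta\sqrt{r\ell}\,\Phi_1 .$$
This function does not depend on $X$, and $\mathbb E\Phi^2\lesssim rs\ell(\delta^2+\ell\theta^2)$. Proposition 2, together with (5), (6) and $s\ell\le c_0n$, gives
$$\|\widehat B-B\|_F^2\lesssim r\delta^2+\frac{rs\ell}n(\delta^2+\ell\theta^2)\lesssim\frac rn+\frac{rs}n\,\frac{d_*^2}{d^2}\,\ell^4 .$$
This proves (b). ∎
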